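# SOLVER-INDEPENDENT DESIGN STEPS FOR KKT SYSTEMS WITH A POSITIVE DEFINITE STATE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate nullspace iterations couple a forward solver, an adjoint solver and a design step. We ask whether one stationary linear design step can make the coupled iteration converge for all solvers. We treat convex quadratic programs without cross-terms, with a symmetric positive definite state matrix $C$ and symmetric solvers $A\succeq C$ of arbitrarily low accuracy. The answer depends on a single number $m$, the mismatch between observation and control. For $m>1$ no such step exists, even with memory. For $m<1$ one exists, and for fine discretizations of distributed elliptic control problems it can be realized by one positive definite matrix.

For collocated problems ($m=0$) we determine the price of this independence. The least accumulated error of such a step, when it is run with exact solvers, is $\exp(\frac\pi2\sqrt g+O(\log g))$. Here $1+g$ is the largest eigenvalue of the reduced Hessian relative to the control cost. We also give an explicit condition, optimal for its class, under which every sufficiently damped design step converges globally for a class of nonlinear, control constrained problems.

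**Key words.** KKT systems, approximate nullspace iterations, one-shot methods, consistent Schur complement, robust stability.

**AMS subject classifications.** 65F10, 65K05, 90C20, 93D09.

**1. Introduction.** The subject of this paper is the quadratic program

$$\min_{x,p}\ \tfrac12x^\top H_xx+\tfrac12p^\top H_pp+f_x^\top x+f_p^\top p\quad\text{s.t.}\quad Cx+C_pp+c=0,\tag{1.1}$$

with state $x\in\mathbb R^{n_x}$ and design $p\in\mathbb R^{n_p}$. Throughout, $C$ and $H_p$ are symmetric positive definite and $H_x$ is symmetric positive semidefinite. We exclude the trivial cases $H_x=0$ and $C_p=0$.

Ito, Kunisch, Schulz and Gherman [IKSG] solve the KKT system of (1.1) by the approximate nullspace iteration

$$\begin{aligned}\lambda^{k+1}&=\lambda^k-A_a^{-1}(H_xx^k+C\lambda^k+f_x),\\ p^{k+1}&=p^k-B^{-1}(H_pp^k+C_p^\top\lambda^{k+1}+f_p),\\ x^{k+1}&=x^k-A_f^{-1}(Cx^k+C_pp^{k+1}+c).\end{aligned}\tag{1.2}$$

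The matrices $A_f$ and $A_a$ represent a forward and an adjoint solver. They prove convergence for sufficiently accurate solvers and note that it often persists far beyond this range. They also argue that $B$ should approximate the consistent Schur complement $S_A$, rather than the reduced Hessian $S$, where

$$S_A=H_p+C_p^\top A_a^{-1}H_xA_f^{-1}C_p,\qquad S=H_p+C_p^\top C^{-1}H_xC^{-1}C_p .$$

This raises a basic question. *Must the design step know the solvers at all?* If not, it could be tuned once for the problem and then combined with any simulation code.

We call a solver *admissible* if it is symmetric and $A\succeq C$. Equivalently, $A$ is symmetric and $I-A^{-1}C$ has its spectrum in $[0,1)$. Examples are symmetric Gauss–Seidel, the standard symmetric Galerkin multigrid cycles, and two steps of any convergent symmetric iteration. No accuracy is required.

To give the design step every chance, we allow it to have memory. Let $q^k=-H_p^{-1}(C_p^\top\lambda^k+f_p)$ be the minimizer of the Lagrangian with respect to $p$. A *design rule* replaces the second line of (1.2) by

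$$y^{k+1}=Uy^k+Vq^{k+1},\qquad p^{k+1}=Wy^{k+1}.\tag{1.3}$$

The vector $y$ may have any finite dimension. We require only that $I-U$ is invertible and $W(I-U)^{-1}V=I$, so that fixed points solve (1.1). This covers every invertible $B$, as well as momentum and averaging. A rule is *solver independent* if the coupled iteration has spectral radius below one for every admissible pair $(A_f,A_a)$.

Put

$$X=C^{-1/2}H_xC^{-1/2},\qquad F=C^{-1/2}C_pH_p^{-1/2},\qquad Y=FF^\top ,$$

and define the *mismatch*

$$m=\min_{\sigma>0}\ \tfrac12\,\|\sigma X-\sigma^{-1}Y\|_2 .\tag{1.4}$$

The problem is *collocated* if $m=0$, that is, if $H_x$ is a multiple of $C_pH_p^{-1}C_p^\top$. The model problem of [IKSG] is collocated for every regularization parameter.

We show that a solver-independent rule exists if $m<1$ and does not exist if $m>1$ (Theorem 2.4). Existence is thus decided by the difference between observation and control, however large each of them is. For collocated problems we then show that the best solver-independent rule is exponentially slow, and we find the exact leading constant in the exponent (Theorem 3.1). For the same problems, exact solves with the KKT matrix built from $A_f$, $A_a$ and $S_A$ converge at the rate of the solvers. In this sense consistency with the solvers is worth an exponential factor.

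The convergence guarantees for one-shot methods known to us tie the design step to the solver. The preconditioners in [HG11, GGH12] use its contraction rate. The step length bound in [BHV24] degenerates as the norm of its iteration matrix approaches one. Small examples in [BPSS12] show that convergence of the solver says little about convergence of the coupled method. Preconditioners with inexact constraint blocks are analysed in [BGVZ07], and the collocated structure is exploited by the splitting methods of [BBCW13].

Several of our tools come from control theory. Stability for all time scales is the theme of block D-stability [KK79]. The filter in Lemma 2.2 follows Bode's idea of a nearly constant phase lag [Bod45]. The lower bound is a nonlinear variant of his gain–phase relation, related in spirit to [Tan80]. The constant 8 in section 5 is that of the secant criterion for cyclic feedback [Son06, AS06].

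Section 2 proves the threshold theorem and section 3 the exponential law. Section 4 applies both to elliptic control. Section 5 treats nonlinear problems.

**2. Convergence results.** We use the variables $C^{1/2}x$, $C^{1/2}\lambda$ and $H_p^{1/2}p$, and keep the old names for all transformed matrices. Then $C=I$, $H_p=I$, $H_x=X$ and $C_p=F$, and admissibility means $A\succeq I$. Norms are Euclidean, and $|v|_D^2=v^\top Dv$. Multiplying the objective by $\sigma>0$ replaces $(X,Y)$ by $(\sigma X,Y/\sigma)$ and only rescales the iterates.

For $w\in\mathbb C$ set

$$\zeta=1-w,\qquad \Psi(w)=W(I-wU)^{-1}V,\qquad Z(w)=F\Psi(w)F^\top .$$

Then $Z(1)=Y$. For the step in (1.2) we have $\Psi=(I+\zeta(B-I))^{-1}$.

Let $\mathcal M$ be the iteration matrix in the variables $(\lambda,y,x)$. Eliminating $y$ shows that $\det(I-w\mathcal M)$ is a nonzero constant multiple of

$$\chi(w)=\det(I-wU)\,\det\begin{bmatrix}I+\zeta(A_a-I)&wX\\-Z(w)&I+\zeta(A_f-I)\end{bmatrix}.\tag{2.1}$$

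The iteration converges if and only if the polynomial $\chi$ has no zero in $|w|\le1$.

We will use the following elementary fact. If $v^\top r>0$, then

$$D=\frac{rr^\top}{v^\top r}+I-\frac{vv^\top}{|v|^2}\quad\text{is symmetric positive definite, and } Dv=r.\tag{2.2}$$

LEMMA 2.1. *If $m>1$, there are nonzero vectors $x,\lambda$ and symmetric positive definite matrices $D_f,D_a$ such that*

$$(I+D_f)x=Y\lambda,\qquad (I+D_a)\lambda=-Xx .$$

**Proof.** Consider the quadratic forms $Q_1=|x|^2-x^\top Y\lambda$ and $Q_2=|\lambda|^2+\lambda^\top Xx$. Suppose that $\max\{Q_1,Q_2\}\ge0$ everywhere. Yuan's lemma [Yua90] states that, for two real quadratic forms with this property, some combination $tQ_1+(1-t)Q_2$ with $t\in[0,1]$ is positive semidefinite. Here this means

$$\|(1-t)X-tY\|\le2\sqrt{t(1-t)} .$$

As $X,Y\neq0$, we have $0<t<1$. The choice $\sigma=\sqrt{(1-t)/t}$ then gives $m\le1$, a contradiction.

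Hence $Q_1<0$ and $Q_2<0$ at some point $(x,\lambda)$. Apply (2.2) to the pairs $(x,\,Y\lambda-x)$ and $(\lambda,\,-Xx-\lambda)$. $\square$

The positive result rests on a mixture of damped design steps whose phase lag is small at all relevant frequencies.

LEMMA 2.2. *Let $L>0$, $a_0>0$ and $a_*=a_0\cosh^2(L/2)$, and define*

$$u(\zeta)=\frac2L\operatorname{arsinh}\frac{\sinh(L/2)}{\sqrt{1+a_*\zeta}} .$$

*There is a probability measure $\nu$ on $[a_0,a_*]$ with*

$$u(\zeta)^2=\int\frac{d\nu(a)}{1+a\zeta}.$$

*For $\operatorname{Re}\zeta\ge0$ we have*

$$|u|\le1,\qquad a_0|\zeta|\,|u|^2\le1,\qquad |\operatorname{Im}u|\le\frac{\pi}{2L}.$$

**Proof.** The function $t\mapsto\operatorname{arsinh}^2\sqrt t$ is holomorphic off $(-\infty,-1]$ and real on $(-1,\infty)$. It preserves the lower half-plane, because arsinh preserves the fourth quadrant.

Therefore $u^2$ is holomorphic off $J=[-1/a_0,-1/a_*]$, real on $\mathbb R\setminus J$, and zero at infinity. Its imaginary part is negative in the upper half-plane. By the Nevanlinna representation, it is the Cauchy transform of a positive measure on $J$. This is the stated formula, and $\nu$ has mass $u(0)^2=1$.

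The first two bounds follow from $|1+a\zeta|\ge\max\{1,a|\zeta|\}$. For the third, write $Lu/2=\alpha+i\beta$ with $\alpha>0$ and $|\beta|<\pi/2$. The argument of $\sinh(\alpha+i\beta)$ lies in $[-\pi/4,\pi/4]$, and its tangent is $\coth\alpha\tan\beta$. Hence $|\beta|\le\pi/4$. $\square$

Now suppose that, after scaling the objective,

$$\|X-Y\|\le2\bar m,\qquad \|X+Y\|\le2\gamma,\qquad \bar m<1\le\gamma .\tag{2.3}$$

In particular $\|X\|,\|Y\|\le2\gamma$. We fix

$$L=2+\frac{\pi\gamma}{2(1-\bar m)},\qquad \eta=\frac{1-\bar m}{L},\qquad a_0=\frac{4\gamma^2}{\sqrt\eta},\qquad \varepsilon=\frac{\eta}{4\gamma}.\tag{2.4}$$

These choices give $\bar m+\gamma\pi/(2L)=1-2\eta$.

LEMMA 2.3. *Assume (2.3) and (2.4). A design rule with $\rho(U)<1$ is solver independent if*

$$\|Z(w)-u(\zeta)^2Y\|\le\varepsilon\qquad\text{for }|w|=1 .$$

**Proof.** Replace $Z$ by $tZ$ in (2.1), with $0\le t\le1$. At $t=0$ there is no zero in $|w|\le1$. By continuity it suffices to exclude zeros on the unit circle for every $t$.

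Let $w=e^{-i\theta}$ with $|\theta|\le\pi$, and put $c_\theta=\cos(\theta/2)$ and $s_\theta=\sin(\theta/2)$. Then

$$I+\zeta(A-I)=w^{1/2}(c_\theta+is_\theta K),\qquad K=2A-I\succeq I .$$

A zero of $\chi$ therefore yields $(x,\ell)\ne0$ with

$$(c_\theta+is_\theta K_a)\ell=-Xx,\qquad (c_\theta+is_\theta K_f)x=tZ\ell .$$

Since $\|(c_\theta+is_\theta K)^{-1}\|\le1$, we get $|\ell|\le2\gamma|x|$ and $|x|\le(2\gamma t|u|^2+\varepsilon)|\ell|$. As $2\gamma\varepsilon\le\frac12$, the number $u_t=\sqrt t\,u$ satisfies $|u_t|^2\ge1/(8\gamma^2)$. Lemma 2.2 and $|\zeta|=2|s_\theta|$ now give $s_\theta^2\le\eta$. Hence

$$c_\theta\ge1-\eta .\tag{2.5}$$

Put $\ell'=u_t\ell$. The two equations become

$$(c_\theta+is_\theta K_a)\ell'=-u_tXx,\qquad (c_\theta+is_\theta K_f)x=u_tY\ell'+\Delta\ell',$$

where $\|\Delta\|\le\varepsilon/|u_t|\le\sqrt8\,\gamma\varepsilon$. Test them with $\ell'$ and $x$ and add the real parts. The solver terms are purely imaginary and drop out:

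$$c_\theta(|x|^2+|\ell'|^2)=\operatorname{Re}\,x^*\big[(\operatorname{Re}u_t)(Y-X)+i(\operatorname{Im}u_t)(Y+X)+\Delta\big]\ell' .$$

It follows that

$$c_\theta\le\bar m+\frac{\gamma\pi}{2L}+\sqrt2\,\gamma\varepsilon\le1-\tfrac32\eta ,$$

which contradicts (2.5). $\square$

For comparison we introduce the *completed iteration*. It is the defect correction for the KKT system with the matrix

$$K_A=\begin{bmatrix}H_x&0&A_a\\0&H_p&C_p^\top\\A_f&C_p&0\end{bmatrix}.$$

This matrix is invertible exactly when $S_A$ is. By [IKSG, Lemma 2.1], a solve with $K_A$ amounts to three nullspace steps with $B=S_A$.

THEOREM 2.4.

(i) *If $m>1$, no design rule is solver independent. In particular, for every invertible $B$ the iteration (1.2) diverges for some admissible pair. Moreover, $S_A$ is singular for some admissible pair.*

(ii) *If $m<1$, a solver-independent rule exists. More precisely, under (2.3) there are $n\in\mathbb N$ and $\varepsilon_0>0$, depending only on $\bar m$ and $\gamma$, with the following properties.*

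- *The rule can be taken as a convex combination of $n$ design steps whose matrices are multiples of $H_p$.*
- *If $Y$ has $r$ eigenvalues above $\varepsilon_0$ and $n_p\ge nr$, there is a symmetric positive definite $B$ for which (1.2) itself converges for every admissible pair.*

(iii) *If $m<1$, then $S_A$ is invertible for every admissible pair. Let $\rho$ be the larger of the convergence factors of the two solvers. The completed iteration has convergence factor at most*

$$\frac{\rho}{1-m(1-\rho)} .$$

**Proof.** (i) Take $x,\lambda,D_f,D_a$ from Lemma 2.1. For $A_f=I+D_f$ and $A_a=I+D_a$, the vector $F^\top\lambda$ is nonzero and lies in the kernel of $S_A$.

Next fix any rule. Choose $A_f=I+D_f/\delta$ and $A_a=I+D_a/\delta$, and put $\zeta=\delta s$. As $\delta\downarrow0$, the second determinant in (2.1) converges locally uniformly in $s$ to

$$\det\begin{bmatrix}I+sD_a&X\\-Y&I+sD_f\end{bmatrix}.$$

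This is a nonzero polynomial that vanishes at $s=1$. By Hurwitz's theorem, for small $\delta$ the polynomial $\chi$ has a zero $w=1-\delta s$ with $s$ close to $1$. This zero lies in the open unit disc.

(ii) Put $\delta=\varepsilon/(4\gamma)$. Round each $a\in[a_0,a_*]$ down to the grid $a_0(1+\delta)^j$, $j=0,1,\dots$. For $\operatorname{Re}\zeta\ge0$ this changes $1/(1+a\zeta)$ by at most $\delta$. Lemma 2.2 therefore gives finitely many nodes $\hat a_j\in[a_0,a_*]$ and convex weights $\nu_j$ with

$$\psi(w)=\sum_{j=1}^n\frac{\nu_j}{1+\hat a_j\zeta},\qquad |\psi-u^2|\le\delta\quad(|w|\le1).\tag{2.6}$$

The rule

$$y_j^{k+1}=y_j^k+\frac{q^{k+1}-y_j^k}{1+\hat a_j},\qquad p^{k+1}=\sum_j\nu_jy_j^{k+1}\tag{2.7}$$

has $\Psi=\psi I$. Thus $\|Z-u^2Y\|\le\varepsilon/2$, and Lemma 2.3 applies.

To remove the memory, we store it in design directions that have little influence on the state. Let $\varepsilon_0=\varepsilon^2/(128\gamma)$. Let $v_1,\dots,v_r$ be the right singular vectors of $F$ whose singular values exceed $\sqrt{\varepsilon_0}$, and let $\Pi$ be the orthogonal projector onto their span.

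Since $n_p\ge nr$, there is an orthonormal system $(b_{ij})$ with $v_i=\sum_j\sqrt{\nu_j}\,b_{ij}$. Define $Bb_{ij}=(1+\hat a_j)b_{ij}$, and let $B=(1+a_0)I$ on the orthogonal complement. Then $\Pi(\Psi-\psi I)\Pi=0$, and $\|\Psi-\psi I\|\le2$ on the unit circle. Hence

$$\|Z-\psi Y\|\le4\|F\|\,\|F(I-\Pi)\|\le4\sqrt{2\gamma\varepsilon_0}=\varepsilon/2 ,$$

and Lemma 2.3 applies again.

(iii) Scale so that $\|X-Y\|=2m$. The errors of the completed iteration satisfy $p^+=-F^\top\lambda^+$ and

$$\begin{aligned}(A_f-I)(x^+-x)+x^+-Y\lambda^+&=0,\\ (A_a-I)(\lambda^+-\lambda)+\lambda^++Xx^+&=0 .\end{aligned}$$

Let $v=(x,\lambda)$ and $D=\operatorname{diag}(A_f-I,A_a-I)$. Testing with $v^+$ gives

$$|v^+|_D^2+(1-m)|v^+|^2\le|v^+|_D\,|v|_D .$$

For $v=0$ this forces $v^+=0$, so $K_A$ and $S_A$ are invertible. Since $0\preceq D\preceq\frac{\rho}{1-\rho}I$, the inequality also shows that $|v|_D$ contracts by the stated factor. Finally, it bounds $|v^+|$ by a multiple of $|v|_D$. $\square$

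REMARK 1. The borderline case $m=1$ is left open. The solvers used in (i) may satisfy $A_a\ne A_f$, as is allowed in [IKSG]. The negative results of the next section hold even if only pairs with $A_a=A_f$ are admitted.

**3. The price of solver independence.** In this section the problem is collocated. We scale it so that $X=Y$ and put

$$g=\|X\|^2=\lambda_{\max}(H_p^{-1}S)-1 .$$

We measure the speed of a rule in the most favourable situation, with exact solvers $A_f=A_a=C$. Take tracking data $f_x=-H_x\hat x$, $f_p=0$, $c=0$, and start from $x^0=0$, $y^0=0$. The *accumulated error* of the rule is

$$T=\sup_{\hat x:\ x^*\ne0}\ \sum_{k\ge0}\frac{|x^k-x^*|}{|x^*|},$$

where $x^*$ is the optimal state. In the original variables, $|\cdot|$ is the energy norm of $C$. An error bound $M\vartheta^k$ gives $T\le M/(1-\vartheta)$, so $T$ is an effective iteration count.

THEOREM 3.1. *Let the problem be collocated, with $g\ge2$. Every design rule that converges for all admissible pairs with $A_a=A_f$ satisfies*

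$$T\ \ge\ \tfrac12\,g^{-3/2}\exp\Big(\frac\pi2\big(\sqrt g-\tfrac52\big)\Big).\tag{3.1}$$

*The solver-independent rule (2.7), with $\bar m=0$ and $\gamma=\sqrt g$, satisfies*

$$\ln T\le\frac\pi2\sqrt g+O(\log g),$$

*where the implied constant is absolute.*

**Proof.** Steps 1–4 prove the lower bound and Step 5 the upper bound.

*Step 1. Reduction to a scalar function.* Let $e$ be a unit vector with $Xe=\sqrt g\,e$, and define

$$\Gamma(w)=e^\top(I+wXZ(w))^{-1}e .$$

Run the rule with exact solvers and $\hat x=e$. Then $\lambda^{k+1}=X(e-x^k)$, and the generating functions of the iterates satisfy $x(w)=Z(w)\lambda(w)$. Hence

$$\frac{e}{1-w}-x(w)=\frac{(I+wZX)^{-1}e}{1-w}.$$

Using $X(I+wZX)^{-1}=(I+wXZ)^{-1}X$ and $Xe=\sqrt g\,e$, we obtain

$$\Gamma(w)=(1-w)\sum_{k\ge0}w^k(1-e^\top x^k).$$

The iterates converge geometrically to $x^*=\frac g{1+g}e$. Thus $\Gamma$ is rational and holomorphic on the closed unit disc, $\Gamma(0)=1$, and

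$$\Gamma(w)\le\frac1{1+g}+(1-w)T\qquad(0\le w<1).\tag{3.2}$$

Now take $A_f=A_a=I+a\,ee^\top$ with $a\ge0$. This matrix commutes with $X$, so the rank-one determinant formula applied to (2.1) gives

$$\chi_a(w)=\chi_0(w)\,\big[(1+a\zeta)^2\,\Gamma(w)+1-\Gamma(w)\big].$$

By assumption, the bracket has no zero in the unit disc for any $a\ge0$. Dividing by $a^2$ and letting $a\to\infty$, Hurwitz's theorem shows that $\Gamma$ has no zero in the open disc.

*Step 2. A holomorphic square root.* Pass to the variable $\omega=(1-w)/(1+w)$, so that $\operatorname{Re}\omega>0$. Multiplying the bracket by $(1+\omega)^2/\Gamma$ turns it into $(2a\omega+r_1)(2a\omega+r_2)$, where

$$r_1+r_2=2(1+\omega),\qquad r_1r_2=(1+\omega)^2/\Gamma .$$

Step 1 says that $r_j/\omega\notin(-\infty,0]$. Each $r_j$ therefore has a unique argument $\varphi_j\in(\arg\omega-\pi,\ \arg\omega+\pi)$. Define

$$v(\omega)=|r_1r_2|^{1/2}e^{i(\varphi_1+\varphi_2)/2}.$$

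This function is continuous and its square is $(1+\omega)^2/\Gamma$, so it is holomorphic. It is positive for real $\omega>0$, and $v(1)=2$.

*Step 3. Two properties of $v$ in the open first quadrant $\mathcal Q$.* First, $v$ omits the negative imaginary axis. Otherwise $\varphi_1+\varphi_2=-\pi$. Both angles would then lie in $(-\pi,0)$, contradicting $\operatorname{Im}(r_1+r_2)>0$.

Second, let $it$, $t>0$, be a boundary point at which $\Gamma\ne0$. We claim that every cluster value of $v$ at $it$ satisfies

$$\operatorname{Im}v\ge-1 .\tag{3.3}$$

Pass to a sequence along which $r_j$ and $\varphi_j$ converge. In the limit, $r_j\ne0$ and $\varphi_j\in[-\pi/2,3\pi/2]$. Since $\operatorname{Re}(r_1+r_2)=2$, one of the angles lies in $(-\pi/2,\pi/2)$. If $\varphi_1+\varphi_2\ge0$, this sum is at most $2\pi$, and so $\operatorname{Im}v\ge0$.

Otherwise both angles lie in $[-\pi/2,\pi/2)$, and one of them is negative. After relabelling,

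$$r_1=\alpha_1+i\beta_1,\qquad r_2=\alpha_2-i\beta_2,$$

with $\alpha_j\ge0$, $\alpha_1+\alpha_2=2$ and $\beta_1>\beta_2>0$. The product $P=r_1r_2$ satisfies

$$\operatorname{Re}P\ge\beta_2^2,\qquad 0\le-\operatorname{Im}P=\alpha_1\beta_2-\alpha_2\beta_1\le2\beta_2 .$$

Therefore

$$2(\operatorname{Im}v)^2=|P|-\operatorname{Re}P=\frac{(\operatorname{Im}P)^2}{|P|+\operatorname{Re}P}\le2 ,$$

which proves (3.3).

*Step 4. The gain–phase inequality.* We use the extended minimum principle [Ran95]. A harmonic function on $\mathcal Q$ is nonnegative if it is bounded below and has nonnegative lower limits at all but finitely many boundary points. Infinity counts as one boundary point.

By Step 3, $\arg(v+2i)\in(-\pi/2,3\pi/2)$ is a bounded harmonic function on $\mathcal Q$. Its cluster values lie in $(0,\pi)$, except possibly at finitely many boundary points. It therefore takes values in $[0,\pi]$, and so $\operatorname{Im}v\ge-2$ on $\mathcal Q$.

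We may now apply the principle to $\operatorname{Im}v+\frac2\pi\arg\omega$. By (3.3), this function is nonnegative on $\mathcal Q$. It vanishes on the positive real axis, so its inward normal derivative there is nonnegative. This means

$$\omega v'(\omega)\ge-\frac2\pi\qquad(\omega>0).$$

Integrate from $\omega$ to $1$ and use $v\ge\Gamma^{-1/2}$. The result is

$$\Gamma(w)^{-1/2}\le2+\frac2\pi\ln\frac{1+w}{1-w}\qquad(0\le w<1).\tag{3.4}$$

Since $T\ge1$, we may choose $1-w=g^{-3/2}/T$. Then (3.2) gives $\Gamma\le g^{-1}(1+g^{-1/2})$, so that $\Gamma^{-1/2}\ge\sqrt g-\frac12$. Inserting this in (3.4) gives

$$\sqrt g-\tfrac52\le\frac2\pi\ln\big(2g^{3/2}T\big),$$

which is (3.1).

*Step 5. The upper bound.* Here $L=2+\frac\pi2\sqrt g$ and $\eta=1/L$. With exact solvers, the rule (2.7) decouples along the eigenvectors of $X$. Components in the kernel of $X$ have zero error. For an eigenvalue $\kappa\in(0,\sqrt g]$, the relative errors have the generating function

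$$E(w)=\frac{1-w\psi}{(1-w)(1+\kappa^2w\psi)} .$$

We claim that $|1+\kappa^2wu^2|\ge\eta$ on the unit circle. This is clear if $g|u|^2<1/8$. Otherwise (2.5) holds, by the argument given there, and we factor

$$1+\kappa^2wu^2=w\,(e^{i\theta/2}+i\kappa u)(e^{i\theta/2}-i\kappa u).$$

Both brackets have real part at least $c_\theta-(1-2\eta)\ge\eta$. Their sum has modulus $2$, so one of them has modulus at least $1$. This proves the claim.

By (2.6), $g|\psi-u^2|\le\eta/16$. Hence $|1+\kappa^2w\psi|\ge\eta/2$ on the circle. The same bound holds inside it, because the iteration converges and there are no zeros there.

For $|w|\le1+1/(2a_*)$ we have $|\psi|\le2$ and $|(w\psi)'|\le10a_*$. With $\delta_1=\eta/(40ga_*)$, it follows that

$$|1+\kappa^2w\psi|\ge\eta/4\qquad\text{for }|w|\le1+\delta_1 .$$

Thus $E$ is holomorphic on this larger disc, and $|E|\le20/(\eta|1-w|)$ on its boundary. By Cauchy's formula, the $k$-th coefficient of $E$ is

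$$O\big(\eta^{-1}\ln(1/\delta_1)\,(1+\delta_1)^{-k}\big),$$

uniformly in $\kappa$. Summing over $k$ gives $T=O(\eta^{-1}\delta_1^{-1}\ln(1/\delta_1))$. Since $a_*\le4g\sqrt L\,e^L$, we conclude that $\ln T\le L+O(\log g)$. $\square$

The obvious candidates for $B$ lose solver independence at a small fixed value of $g$.

PROPOSITION 3.2. *Let the problem be collocated.*

(i) *If $g\ge11$, no positive definite matrix $B=\beta_1H_p+\beta_2S$ is solver independent.*

(ii) *If $g>8$, then (1.2) with $A_f=A_a=bC$ and $B=bH_p$ diverges for all sufficiently large $b$.*

**Proof.** Take both solvers equal to the same multiple of $I$. The subspace on which $x$ and $\lambda$ are multiples of $e$, and $p$ is a multiple of $F^\top e$, is invariant. Let $b>0$ be the eigenvalue of $B$ on $F^\top e$, and put $k=2b-1$.

For exact solvers, the characteristic equation on this subspace is $1+k\omega+g(1-\omega)=0$. It has a positive root if $k<g$.

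If $k\ge g$, take $A_f=A_a=bI$. The equation becomes

$$(1+k\omega)^3+g(1-\omega)(1+\omega)^2=0 .$$

Its coefficients are positive. By the Routh–Hurwitz criterion, it has a root in the right half-plane whenever $g(1-1/k)^3>8$. This holds for $k\ge g\ge11$, and also for $g>8$ and large $k$. $\square$

**4. Application to optimal control.** Let $\Omega$ be a bounded domain, and let $a(\cdot,\cdot)$ be a symmetric, bounded and coercive form on $H_0^1(\Omega)$. For nonempty open subsets $\Omega_o$ and $\Omega_c$, consider

$$\min\ \frac12\int_{\Omega_o}(x-\hat x)^2+\frac\mu2\int_{\Omega_c}p^2\quad\text{s.t.}\quad a(x,v)=\int_{\Omega_c}pv\quad\forall v\in H_0^1(\Omega).$$

We discretize the state in conforming, asymptotically dense spaces $V_h$, and the control in $V_h|_{\Omega_c}$. No elliptic regularity is assumed.

For a set $G\subset\Omega$, define the compact operator $K_G$ by $a(K_Gx,v)=\int_Gxv$. With the operator norm induced by $a$, put

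$$\mu_*=\frac14\min_{\sigma>0}\|\sigma K_{\Omega_o}-\sigma^{-1}K_{\Omega_c}\|^2 .$$

COROLLARY 4.1. *Fix $\mu>0$ and let $h$ be sufficiently small.*

(i) *If $\mu>\mu_*$, there is a symmetric positive definite $B_h$ for which (1.2) converges for every admissible pair.*

(ii) *If $\mu<\mu_*$, no design rule is solver independent.*

*The threshold satisfies $\mu_*\le\frac14\|K_{\Omega_o\triangle\Omega_c}\|^2$. It vanishes exactly when $\Omega_o$ and $\Omega_c$ agree up to a null set.*

**Proof.** The matrices $X$ and $Y$ represent the compressions of $K_{\Omega_o}$ and $K_{\Omega_c}/\mu$ to $V_h$. By compactness these converge in norm. The limits are nonzero, so the minimizing $\sigma$ in (1.4) stay in a compact subset of $(0,\infty)$. Hence $m\to\sqrt{\mu_*/\mu}$, and (ii) follows from Theorem 2.4(i).

For (i), scale with the $\sigma$ that is optimal for the continuous problem. Compression increases neither norms nor eigenvalues. Thus $\bar m$, $\gamma$ and $n$ can be chosen independently of $h$, and $r$ stays bounded. Since $n_p\to\infty$, Theorem 2.4(ii) applies.

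The bound on $\mu_*$ follows from the choice $\sigma=1$. Finally, $\mu_*=0$ means that the two indicator functions are proportional almost everywhere. $\square$

The one-dimensional model problem of [IKSG] is collocated, and $g\to1/(\pi^4\mu)$ as $h\to0$. On sufficiently fine meshes we obtain the following picture.

- A solver-independent matrix $B$ exists for every $\mu>0$.
- For $\mu<1/(11\pi^4)\approx9.3\cdot10^{-4}$, no positive multiple of $S$ or of $H_p$ is such a matrix.
- As $\mu\to0$, the best solver-independent rule has
$$\ln T=\frac1{2\pi\sqrt\mu}+O\big(\log(1/\mu)\big).$$
- For every $\mu$, the completed iteration with $S_A$ converges at least as fast as the slower of the two solvers.

**5. Generalizations.** We finally ask when *every* sufficiently damped design step is solver independent. The criterion extends to the nonlinear problem

$$\min_{x,\ p\in\mathcal P}\ f(x)+\tfrac12p^\top H_pp+f_p^\top p\quad\text{s.t.}\quad c(x)+C_pp=0 .$$

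Here $\mathcal P$ is closed and convex, and $f$ and $c$ are twice continuously differentiable. The iteration is

$$\begin{aligned}\lambda^{k+1}&=\lambda^k-A_a^{-1}\big(\nabla f(x^k)+c'(x^k)\lambda^k\big),\\ p^{k+1}&=\operatorname{proj}_{\mathcal P}^B\big[p^k-B^{-1}(H_pp^k+C_p^\top\lambda^{k+1}+f_p)\big],\\ x^{k+1}&=x^k-A_f^{-1}\big(c(x^k)+C_pp^{k+1}\big),\end{aligned}\tag{5.1}$$

with the projection taken in the $B$-norm.

Let $(x^*,p^*,\lambda^*)$ be a KKT point. We assume that $c'(x)$, $A_f$ and $A_a$ are symmetric and that, for all $x$,

$$C\preceq c'(x)\preceq A_f,A_a,\qquad H_-\preceq\nabla^2(f+\lambda^{*\top}c)(x)\preceq\xi C .\tag{5.2}$$

Here $\xi>0$, and the symmetric matrix $H_-$ satisfies $\xi C+H_-\succ0$. It may be indefinite.

THEOREM 5.1. *Assume (5.2) and*

$$H_p\ \succ\ \frac{\xi^2}4\,C_p^\top(\xi C+H_-)^{-1}C_p .\tag{5.3}$$

*Then there is a $\delta>0$, depending only on the data in (5.3), such that (5.1) converges linearly to $(x^*,p^*,\lambda^*)$ from every starting point and for every symmetric $B\succeq(1+4/\delta)H_p$.*

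*Conversely, let $n_x\ge3$ and $0\preceq H_-\preceq\xi C$, and suppose that (5.3) fails even with $\succeq$. Then there is a problem (1.1) with $H_-\preceq H_x\preceq\xi C$ for which (1.2) diverges with suitable admissible solvers and arbitrarily large $B$.*

**Proof.** We use the coordinates of section 2, and write $X_-$ for the transform of $H_-$. By a Schur complement argument, (5.3) is equivalent to $\xi^2Y\prec4(\xi I+X_-)$.

Scale the objective by a factor slightly below $2/\xi$. Then there is a $\delta\in(0,1)$ such that every average $X$ of the Hessians in (5.2) satisfies

$$X\preceq(2-2\delta)I,\qquad Y\preceq(2-2\delta)I+X .$$

In particular $\|F\|\le2$. With $u=(x+\lambda)/2$ and $v=(x-\lambda)/2$, we have

$$\begin{aligned}Q(x,\lambda,p)&:=|x|^2+|\lambda|^2+|p|^2+\lambda^\top Xx+(x+\lambda)^\top Fp\\&=v^\top(2I-X)v+u^\top(2I+X-Y)u+|p+F^\top u|^2\\&\ge\delta(|x|^2+|\lambda|^2)+|p+F^\top u|^2 .\end{aligned}\tag{5.4}$$

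From now on the iterates denote errors. They satisfy

$$\begin{aligned}A_a(\lambda^{k+1}-\lambda^k)+C_1\lambda^k+Xx^k&=0,\\ A_f(x^k-x^{k-1})+C_2x^{k-1}+Fp^k&=0,\\ (p^{k+1})^\top\big[(B-I)(p^{k+1}-p^k)+p^{k+1}+F^\top\lambda^{k+1}\big]&\le0 .\end{aligned}$$

Here $C_1$ is a value of $c'$, $C_2$ is an average of such values, and $X$ is an averaged Hessian. The last line is the sum of the variational inequalities for $p^{k+1}$ and $p^*$.

For $I\preceq C'\preceq A$, the Cauchy–Schwarz inequality for the form $A-C'$ gives

$$(z^+)^\top[A(z^+-z)+C'z]\ge|z^+|^2+\tfrac12|z^+|^2_{A-I}-\tfrac12|z|^2_{A-I}.$$

Test the first two relations with $\lambda^{k+1}$ and $x^k$, and add all three. Put $d=p^{k+1}-p^k$ and

$$\mathcal E_k=\tfrac12\big(|x^{k-1}|^2_{A_f-I}+|\lambda^k|^2_{A_a-I}+|p^k|^2_{B-I}\big).$$

The result is

$$\mathcal E_{k+1}-\mathcal E_k+Q(x^k,\lambda^{k+1},p^{k+1})\le(x^k)^\top Fd-\tfrac12|d|^2_{B-I}\le\tfrac\delta2|x^k|^2 .$$

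We combine this with (5.4) and the bound $|p|^2\le2|p+F^\top u|^2+4(|x|^2+|\lambda|^2)$ to obtain

$$\mathcal E_{k+1}-\mathcal E_k\le-\frac\delta{10}\big(|x^k|^2+|\lambda^{k+1}|^2+|p^{k+1}|^2\big).$$

With $\beta=\max\{\|A_f-I\|,\|A_a-I\|,\|B-I\|\}$, this gives $\mathcal E_{k+1}\le\mathcal E_k/(1+\delta/(5\beta))$. The squared errors are bounded by $10\,\mathcal E_k/\delta$, so they decay linearly as well.

For the converse, we return to the unscaled objective. Choose $v\ne0$ and $\kappa>1$ with

$$\xi^2Yv=4\kappa(\xi I+X_-)v .$$

Choose $u\ne0$ orthogonal to $v$ and $X_-v$. It is then also orthogonal to $Yv$. Scale $u$ so that $|u|^2+|v|^2=\xi|v|_Y^2/2$. This is possible because the right-hand side exceeds $2|v|^2$.

With $N=\xi I-X_-$, put

$$X=X_-+\frac{Nuu^\top N}{u^\top Nu},$$

or $X=X_-$ if $Nu=0$. Then $X_-\preceq X\preceq\xi I$, $Xu=\xi u$ and $Xv=X_-v$.

Take $\xi/2<t_1<t_2<\xi-\xi/(2\kappa)$, and set

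$$x=v+u,\qquad \lambda=t_2(v-u),\qquad p=-t_1F^\top v .$$

Direct computation gives

$$\begin{aligned}x^\top(x+Fp)&=(\xi/2-t_1)\,|v|_Y^2<0,\\ \lambda^\top(\lambda+Xx)&=t_2\big(t_2-\xi+\xi/(2\kappa)\big)\,|x|^2<0,\\ p^\top(p+F^\top\lambda)&=t_1(t_1-t_2)\,|v|_Y^2<0 .\end{aligned}$$

By (2.2) there are symmetric positive definite matrices $D_f,D_a,D_p$ with

$$(I+D_f)x=-Fp,\qquad (I+D_a)\lambda=-Xx,\qquad (I+D_p)p=-F^\top\lambda .$$

Take $A_f=I+D_f/\tau$, $A_a=I+D_a/\tau$ and $B=I+D_p/\tau$, and put $\zeta=\tau s$. The Hurwitz argument of Theorem 2.4(i) gives a zero of $\chi$ with $s$ near $1$. Hence (1.2) diverges for all small $\tau>0$. $\square$

REMARK 2. For a collocated quadratic problem, take $H_-=H_x$ and $\xi=\lambda_{\max}(C^{-1}H_x)$. Then (5.3) reads $g<8$. By Proposition 3.2(ii), this constant is sharp for each individual collocated problem.

**6. Conclusions.** For problem (1.1), admissible solvers and stationary linear design rules, we have answered three questions.

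- *Can the design step be chosen without knowing the solvers?* It can if $m<1$, and it cannot if $m>1$. For distributed elliptic control this defines a critical regularization parameter, which vanishes exactly when the control and observation regions coincide.
- *What does it cost?* For collocated problems the optimal accumulated error is $\exp(\frac\pi2\sqrt g+O(\log g))$. The completed iteration with $S_A$ converges at the rate of the solvers.
- *When is damping alone enough?* It is enough under (5.3), also for the nonlinear problems of section 5. For collocated quadratic problems the threshold is $g=8$.

We have not determined the case $m=1$, nor the threshold for non-collocated problems when only pairs with $A_a=A_f$ are admitted. Nonsymmetric state operators, and design rules that adapt during the iteration, lie outside our results.
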